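\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}

\title{The Error of Two-Direction Derivative Gaussian Processes\\ from One Scalar Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keeping two directional derivatives per gradient makes derivative Gaussian processes (GPs) inexpensive, but it can lose information about the prediction target.
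Seung and Katzfuss found an exact formula for the resulting expected Kullback--Leibler (KL) divergence, along with a criterion for it to vanish.
We give a simpler proof of their theorem, with the same hypotheses and conclusions.
We regress the reduced posterior mean on the target, which turns it into a single noisy measurement of the target.
The remaining gradient data are independent of the target and serve only to reduce the noise in this measurement.
The formula is then the posterior variance update for one normal observation, and the proof needs no matrix calculation.
The same decomposition gives their two-sided bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Vecchia approximation \citep{Vecchia1988} predicts each target from $m$ nearby inputs. When gradients are observed in $d$ dimensions, each prediction still involves $md$ derivatives. TERA \citep{SK2026a} reduces this number to at most $m^2$ without loss, and \textsc{Lite} \citep{SK2026b} reduces it to at most $2m$ at the price of an approximation. Given the function values, the derivatives that \textsc{Lite} omits are independent of the target. They can matter nonetheless, because they are correlated with the derivatives it keeps. The main theorem of \citet[Theorem~1]{SK2026b} measures this effect exactly in terms of two variance ratios.

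The original proof conditions on the retained derivatives first and then adds the omitted ones, which requires a multivariate update. In this paper, we change the order. We first condition on the part of the gradient data that is independent of the target, which leaves the target's distribution unchanged. Only one scalar, the reduced posterior mean, remains to be observed. The two ratios in the theorem directly give its signal strength and its noise variance.

The results proved here are due to \citet{SK2026b}. We contribute two proofs.
\begin{itemize}
\item We derive the whole theorem, including the degenerate case and the exactness criterion, from orthogonality and one scalar Gaussian update.
\item We derive the two-sided bound from a single projection, without matrix square roots or generalized eigenvalues.
\end{itemize}

\section{Related Work}
\label{sec:related}

The only earlier proof of the theorem that we know is in \citet[Appendix~A.2]{SK2026b}. It builds a basis for the part of the retained derivatives that is uncorrelated with the target. It then writes the gap between the posterior variances as a quadratic form in an inverse conditional covariance matrix, evaluates it by the Sherman--Morrison formula, and converts the result to variance ratios. We share two elementary ingredients with that proof and rederive both: the moments of the reduced mean, and the splitting of the retained derivatives that appears in the statement. Our order of conditioning removes the basis, the quadratic form, the matrix inversion, and the conversion.

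The mechanism we use is classical. A variable that is uncorrelated with a response but removes noise from another predictor is a \emph{suppressor} in the sense of \citet{Horst1941}; \citet{Whittaker2015} give an information-theoretic account. The same idea underlies covariance adjustment \citep{Rao1967} and noise cancelling with a reference input \citep{Widrow1975}. For one retained and one omitted variable, the error formula is equivalent to \citet[Eq.~(23)]{Barrett2015}. Our observation is that the general theorem is an instance of scalar noise cancelling. The proofs invoke no result from these works.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Derivative Gaussian Processes with Two Directions}
\label{sec:prelim_dgp}

Let $y_j$ and $\bg_j$ be the value and gradient of a GP at $\bx_j\in\mathbb R^d$, observed with independent Gaussian noise that may be zero. Coordinates are scaled by the kernel lengthscales. Fix the inputs, the covariance parameters, a target $y_i$, and a conditioning set $c$ with $i\notin c$, and stack the conditioning observations as $\by_c$ and $\bg_c$. As in \citet{SK2026b}, the Gaussian vector $(y_i,\by_c,\bg_c)$ is assumed to have a positive definite covariance matrix.

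For $j\in c$, the two directions of \textsc{Lite} are
\[
\bu_{ij}=\Cov(\bg_j,y_i),\qquad
\bv_{ij}=\Cov\bigl(\bg_j,\E[y_i\mid\by_c]\bigr).
\]
The retained vector $\bs_c$ lists $\bu_{ij}^\top\bg_j$ and $\bv_{ij}^\top\bg_j$ for $j\in c$, without redundant entries. The omitted vector $\bo_c$ lists the components of each $\bg_j$ along an orthonormal basis of $\{\bu_{ij},\bv_{ij}\}^\perp$. Thus $(\bs_c,\bo_c)$ is an invertible linear function of $\bg_c$. Since $\Cov(\bg_j,y_i\mid\by_c)=\bu_{ij}-\bv_{ij}$,
\begin{equation}
\Cov(\bo_c,y_i\mid\by_c)=\mathbf 0.
\label{eq:omitted}
\end{equation}
We use no other property of the kernel or the directions.

\subsection{Posteriors and Variance Ratios}
\label{sec:prelim_ratios}

Write the full and reduced posteriors as
\[
p_i^F=p(y_i\mid\by_c,\bg_c)=\mathcal N(\mu_i^F,V_i^F),\qquad
p_i^R=p(y_i\mid\by_c,\bs_c)=\mathcal N(\mu_i^R,V_i^R),
\]
and let $\nu_i^y=1-V_i^R/\Var(y_i\mid\by_c)$. For $\nu_i^y>0$, define
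\begin{align*}
\bs_c^\perp&=\bs_c-\frac{\Cov(\bs_c,\mu_i^R\mid\by_c)}{\Var(\mu_i^R\mid\by_c)}\,\mu_i^R,\\
\nu_i^\mu&=1-\frac{\Var(\mu_i^R\mid\by_c,y_i,\bo_c)}{\Var(\mu_i^R\mid\by_c,y_i)},
\qquad
\nu_i^\perp=1-\frac{\Var(\mu_i^R\mid\by_c,y_i,\bs_c^\perp,\bo_c)}{\Var(\mu_i^R\mid\by_c,y_i)},\\
\nu_i^{\max}&=\sup_{\bom\ne\mathbf 0}\left\{1-
\frac{\Var(\bom^\top\bs_c\mid\by_c,y_i,\bo_c)}{\Var(\bom^\top\bs_c\mid\by_c,y_i)}\right\}.
\end{align*}
These are the quantities of \citet{SK2026b}. The last one appears only in the corollary.

\subsection{Gaussian Conditioning}
\label{sec:prelim_gaussian}

We use two textbook facts. First, give centered jointly Gaussian variables the inner product $\langle a,b\rangle=\Cov(a,b)$. Orthogonality, written $\perp$, is then independence. The conditional mean of a variable given a vector is its projection onto the span of that vector's entries, and the conditional variance is its squared distance from that span. The entries may be linearly dependent, and the vector may be empty.

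Second, suppose that $y\sim\mathcal N(0,1)$ and $z=ay+\varepsilon$, where $\varepsilon\sim\mathcal N(b,\tau)$ is independent of $y$ and $\tau>0$. Then
\begin{equation}
\frac{1}{\Var(y\mid z)}=1+\frac{a^2}{\tau},
\label{eq:scalar}
\end{equation}
because the right side is the coefficient of $-y^2/2$ in the exponent $-y^2/2-(z-ay-b)^2/(2\tau)$ of the joint density.

\section{Methods}
\label{sec:method}

\subsection{Reversing the Regression}
\label{sec:methods_reverse}

Condition on $\by_c$, center all variables, and give the target unit variance. The reduced mean comes from regressing the target on $\bs_c$. Regressing that mean back on the target gives
\[
\boxed{\;\mu_i^R=\underbrace{\nu_i^y\,y_i}_{\text{signal}}+\underbrace{e}_{\text{noise}},
\qquad \Var(e)=\nu_i^y(1-\nu_i^y).\;}
\]
For $\nu_i^y>0$, the full gradients amount to this measurement together with $(\bs_c^\perp,\bo_c)$. That pair is independent of the signal, and $\nu_i^\perp$ is the fraction of the noise variance that it explains. Using full gradients therefore multiplies the noise variance by $1-\nu_i^\perp$, and \eqref{eq:scalar} gives $V_i^F$.

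\subsection{Exactness and Approximation Error}
\label{sec:methods_error}

\begin{theorem}[Posterior approximation error; \citealp{SK2026b}, Theorem~1]
\label{thm:error}
Assume the setting of Section~\ref{sec:prelim_dgp}. When $\nu_i^y=0$, the posteriors $p_i^F$ and $p_i^R$ agree at every value of $(\by_c,\bg_c)$. When $\nu_i^y>0$, we have $0\le\nu_i^\perp<1$ and
\begin{equation}
\E\bigl[\KL(p_i^F\|p_i^R)\mid\by_c,\bs_c\bigr]
=\frac12\log\left(1+\frac{\nu_i^y\nu_i^\perp}{1-\nu_i^\perp}\right),
\label{eq:identity}
\end{equation}
and the following are equivalent: \textup{(a)} the posteriors agree at every value of $(\by_c,\bg_c)$; \textup{(b)} $\nu_i^\perp=0$; \textup{(c)} $\nu_i^\mu=0$.
\end{theorem}

\begin{corollary}[Two-sided bound; \citealp{SK2026b}, Corollary~1]
\label{cor:bound}
When $\nu_i^y>0$, we have $\nu_i^{\max}<1$ and
\begin{equation}
\nu_i^\mu\le\nu_i^\perp,\qquad
\frac{\nu_i^\perp}{1-\nu_i^\perp}\le\frac{\nu_i^\mu}{1-\nu_i^{\max}}.
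\label{eq:ratio_bounds}
\end{equation}
Hence
\[
\frac12\log\left(1+\frac{\nu_i^y\nu_i^\mu}{1-\nu_i^\mu}\right)
\le\E\bigl[\KL(p_i^F\|p_i^R)\mid\by_c,\bs_c\bigr]
\le\frac12\log\left(1+\frac{\nu_i^y\nu_i^\mu}{1-\nu_i^{\max}}\right).
\]
\end{corollary}

Conditions (b) and (c) both say that the omitted derivatives are uncorrelated with the noise $e$. The vector $\bs_c^\perp$ is always uncorrelated with $e$, so it can help only in combination with $\bo_c$, and the upper bound limits how much it helps. Appendix~\ref{app:proofs} contains both proofs in full.

\section{Conclusions}
\label{sec:conclusion}

We proved the error theorem for \textsc{Lite} by observing the reduced posterior mean last. In this order, the target's distribution changes only once, through a scalar measurement whose noise variance is read off from the definition of $\nu_i^\perp$. The argument applies to any linear reduction of nondegenerate Gaussian data whose omitted part satisfies \eqref{eq:omitted}.

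\appendix

\section{Proofs for Section~\ref{sec:method}}
\label{app:proofs}

Condition throughout on an arbitrary value of $\by_c$, center all variables, and scale the target to have variance one. This changes neither the variance ratios nor the KL divergence. Drop the subscripts $i$ and $c$, and write $\mu=\mu^R$ and $\nu=\nu^y$, so that $V^R=1-\nu$.

\subsection{Proof of Theorem~\ref{thm:error}}

\begin{proof}
Since $\mu$ is the projection of $y$ onto $\spn(\bs)$, we have $y-\mu\perp\bs$ and $\Cov(\mu,y)=\Var(\mu)=\nu$. If $\nu=0$, then $\mu=0$ and $y\perp\bs$. By \eqref{eq:omitted}, $y\perp(\bs,\bo)$, so both posteriors are $\mathcal N(0,1)$. Now let $\nu>0$.

\paragraph{Step 1: signal and noise.}
Put $e=\mu-\nu y$ and $\bw=(\bs^\perp,\bo)$. Then $e\perp y$ and $\Var(e)=\nu(1-\nu)$. The entries of $\bs^\perp$ are orthogonal to $\mu$ by definition, and to $y-\mu$ because they lie in $\spn(\bs)$. They are therefore orthogonal to $y$ and to $e$. With \eqref{eq:omitted}, this shows that $y$ is independent of $(e,\bw)$. Substituting $\mu=\nu y+e$ into the definitions of the ratios thus gives
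\begin{equation}
\nu^\mu=1-\frac{\Var(e\mid\bo)}{\Var(e)},\qquad
\nu^\perp=1-\frac{\Var(e\mid\bw)}{\Var(e)}.
\label{eq:noise}
\end{equation}
Also $\spn(\mu,\bw)=\spn(\bg)$. By positive definiteness, this space does not contain $y=(\mu-e)/\nu$, so $e\notin\spn(\bw)$. Hence $0<\Var(e\mid\bw)\le\Var(e)$, that is, $0\le\nu^\perp<1$.

\paragraph{Step 2: one scalar update.}
To condition on $\bg$, observe $\bw$ and then $\mu$. Given $\bw$, the target is still $\mathcal N(0,1)$, and $\mu=\nu y+e$ measures it with independent Gaussian noise of variance $\nu(1-\nu)(1-\nu^\perp)$. By \eqref{eq:scalar},
\[
\frac{V^R}{V^F}
=(1-\nu)\left(1+\frac{\nu}{(1-\nu)(1-\nu^\perp)}\right)
=1+\frac{\nu\,\nu^\perp}{1-\nu^\perp}.
\]
The left side of \eqref{eq:identity} is $\E[\log p^F(y)-\log p^R(y)\mid\bs]$. This equals $\frac12\log(V^R/V^F)$, because $(y-\mu^F)^2/V^F$ and $(y-\mu)^2/V^R$ both have mean one given $\bs$. This proves \eqref{eq:identity}.

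\paragraph{Step 3: exactness.}
The divergence is a continuous nonnegative function of $\bg$, whose density is positive everywhere. It therefore vanishes identically exactly when its mean is zero, which by \eqref{eq:identity} means $\nu^\perp=0$. Finally, \eqref{eq:noise} and $e\perp\bs^\perp$ give
\[
\nu^\perp=0\iff e\perp(\bs^\perp,\bo)\iff e\perp\bo\iff\nu^\mu=0.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bound}}

\begin{proof}
Since $\bw$ includes $\bo$, \eqref{eq:noise} gives $\nu^\mu\le\nu^\perp$.

Regressing out $y$ sends $\mu$ to $e$ and fixes $\bs^\perp$, so the residuals of the variables $\bom^\top\bs$ form the space $\mathcal Z=\spn(e,\bs^\perp)$. Because $y\perp\bo$, the ratio $\nu^{\max}$ is the largest squared correlation between an element of $\mathcal Z$ and an element of $\spn(\bo)$, or zero if $\bo$ is empty. These finite-dimensional spaces meet only in zero, by positive definiteness and $\mathcal Z\subset\spn(y,\bs)$. Hence $\nu^{\max}<1$ and
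\begin{equation}
\|q-z\|^2\ge\Var(q\mid z)\ge(1-\nu^{\max})\|q\|^2
\qquad\text{for all }q\in\spn(\bo),\ z\in\mathcal Z.
\label{eq:angle}
\end{equation}

Rescale $e$ to unit norm, which preserves \eqref{eq:noise}. Write its projection onto $\spn(\bw)$ as $t+q$, with $t\in\spn(\bs^\perp)$ and $q\in\spn(\bo)$. By \eqref{eq:noise} and $e\perp t$,
\[
\nu^\perp=\|t+q\|^2=\langle e,t+q\rangle=\langle e,q\rangle.
\]
The projection of $e$ onto $\spn(\bo)$ has squared norm $\nu^\mu$, so the Cauchy--Schwarz inequality gives $(\nu^\perp)^2\le\nu^\mu\|q\|^2$. Taking $z=\nu^\perp e-t$ in \eqref{eq:angle} gives
\[
(1-\nu^{\max})\|q\|^2\le\|t+q-\nu^\perp e\|^2=\nu^\perp(1-\nu^\perp).
\]
Together these yield $(1-\nu^{\max})(\nu^\perp)^2\le\nu^\mu\nu^\perp(1-\nu^\perp)$. For $\nu^\perp>0$, this rearranges to the second inequality in \eqref{eq:ratio_bounds}, which is trivial for $\nu^\perp=0$. The KL bounds follow from \eqref{eq:identity} and \eqref{eq:ratio_bounds}, since $x/(1-x)$ increases on $[0,1)$.
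\end{proof}

\end{document}
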